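# The Price of Sums of Squares in Conditional Meta-Learning of Linear Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional meta-learning of linear representations maps the side information of a task to a positive semidefinite matrix. Denevi, Pontil and Ciliberto enforce positivity by writing this map as a sum of squares in $k$ features, and they assume that the best conditioning function has that form. We determine what the restriction costs when the best function is quadratic in the same features and positive semidefinite everywhere, but is not a sum of squares. With $n$ points per task in dimension $d$ and a common input covariance, the worst-case loss w.r.t. their oracle bound is a factor of order exactly $\min\{n,d,k\}^{1/4}$. The dimension-free rate of the model is therefore $n^{-1/4}$ instead of $n^{-1/2}$, for any number of tasks. When the input covariance varies across tasks, the factor is of order $\sqrt n$ already for $d=k=3$. In our main construction, order $\sqrt d$ points per task suffice for a quadratic conditioning function, while every sum of squares needs order $d$, even if its $d$ features are redesigned. A clipped meta-algorithm avoids both losses.

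## 1 Introduction

A linear representation shared by many tasks can be encoded as a positive semidefinite (PSD) matrix that regularizes the within-task algorithm (Argyriou et al., 2008; Maurer, 2009). For heterogeneous environments, Denevi, Pontil and Ciliberto (2021), cited below as DPC, proposed to let this matrix depend on side information about the task. They identified the conditioning function that minimizes their excess risk bound and gave a convex meta-algorithm that competes with it.

Conditioning a representation raises an issue that is absent when conditioning a bias vector (Denevi et al., 2020): the output must be PSD. DPC use a quadratic function of the side-information features and require its coefficient matrix to be PSD, which makes the function a sum of squares. The same model was studied for scalar outputs by Marteau-Ferey et al. (2020). Muzellec et al. (2021) proved that it is a universal approximator of PSD-valued functions when the feature map is universal.

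With finitely many features, a PSD-valued quadratic map need not be a sum of squares (Choi and Lam, 1977). Suitable sections of the two cones have volume radii that differ by a factor of order $\sqrt{\min\{d,k\}}$ (Szarek et al., 2008; Klep et al., 2019). A related gap holds for typical quantum state discrimination problems (Aubrun and Lancien, 2015). These results do not say whether learning suffers. For example, a map squeezed between two constant multiples of a sum of squares has the same risk bound up to a constant, whether or not it is one itself.

Known lower bounds for meta-learning do not answer the question either. They concern estimation from finitely many tasks (Tripuraneni et al., 2021; Konobeev et al., 2021), or the limits of unconditional methods (Saunshi et al., 2020; Chua et al., 2021).

In this work we compute, up to absolute constants, how much the model of DPC loses by using sums of squares in place of positivity. Our lower bounds are on the true excess risk of every function in the model. They cannot be avoided by a sharper analysis, by another way of fitting the model, or by more tasks. We are not aware of earlier upper or lower bounds on this loss.

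**Contributions and Organization.** First, in Sec. 2, we define the price of the sum-of-squares restriction and state its order for all $n,d,k$. Second, in Sec. 3, we treat tasks with a common input covariance. The upper bound comes from a pointwise domination inequality for positive quadratic maps, and the lower bound from an environment with about $d^{3/2}$ clusters. Third, in Sec. 4, we give a three-dimensional environment with task-dependent inputs in which the model improves on the null predictor by at most a constant factor. Finally, in Sec. 5, we show that clipping eigenvalues recovers the oracle bound in all these cases. Sec. 6 concludes, and the appendix contains the remaining proofs.

## 2 Conditional Representation Learning with Quadratic Maps

In this section we recall the setting of DPC and introduce the two classes that we compare. We write $\mathbb S^d$ and $\mathbb S^d_+$ for the symmetric and the PSD $d\times d$ matrices. The Euclidean, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

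**Within-Task Algorithms.** A task $\mu$ is a distribution on $\mathbb R^d\times\mathbb R$. Its risk is $\mathcal R_\mu(w)=\mathbb E\,\ell(\langle x,w\rangle,y)$ and its input covariance is $C_\mu=\mathbb E\,xx^\top$. Let $\mathcal R_Z$ be the empirical risk on $Z\sim\mu^n$. For $\theta\in\mathbb S^d_+$, set $\|w\|_\theta^2=\langle w,\theta^\dagger w\rangle$ on $\operatorname{Ran}\theta$ and $+\infty$ elsewhere. The within-task algorithm is
$$A(\theta,Z)=\operatorname*{argmin}_w\ \mathcal R_Z(w)+\tfrac12\|w\|_\theta^2 .$$

**Conditional Meta-Learning.** An environment $\rho$ is a distribution of pairs $(\mu,s)$, where $s\in\mathcal S$ is side information with features $\Phi(s)\in\mathbb R^k$. The excess risk of a conditioning function $\tau:\mathcal S\to\mathbb S^d_+$ is
$$\Delta_\rho(\tau)=\mathbb E_{(\mu,s)\sim\rho}\,\mathbb E_{Z\sim\mu^n}\big[\mathcal R_\mu(A(\tau(s),Z))-\mathcal R_\mu(w_\mu)\big],$$
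where $w_\mu$ is the minimum-norm minimizer of $\mathcal R_\mu$.

**Assumption 1.** The loss is convex and $L$-Lipschitz in its first argument, $\|x\|\le R$ and $\|\Phi(s)\|\le K_\Phi$. The minimizers $w_\mu$ exist and $\mathbb E\|w_\mu\|^2<\infty$.

The stability bound of DPC (App. A) gives, for all $\theta\in\mathbb S^d_+$ and $u\in\mathbb R^d$,
$$
\begin{aligned}
\mathbb E_Z\,\mathcal R_\mu(A(\theta,Z))&\le \mathbb E_Z\min_w\Big\{\mathcal R_Z(w)+\tfrac12\|w\|^2_\theta\Big\}+\frac{2L^2}{n}\operatorname{Tr}(\theta C_\mu)\\
&\le \mathcal R_\mu(u)+\tfrac12\|u\|_\theta^2+\frac{2L^2}{n}\operatorname{Tr}(\theta C_\mu).
\end{aligned}\tag{1}
$$
Taking $u=w_\mu$ and optimizing the scale of $\tau$, we get
$$\inf_{\gamma>0}\Delta_\rho(\gamma\tau)\le\frac{2L\,\kappa(\tau)}{\sqrt n},\qquad \kappa(\tau)^2=\mathbb E\|w_\mu\|^2_{\tau(s)}\cdot\mathbb E\operatorname{Tr}(\tau(s)C_\mu),\tag{2}$$
with $\kappa(\tau)=\infty$ when the first factor is infinite.

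Let $W(s)=\mathbb E[w_\mu w_\mu^\top\mid s]$ and $C(s)=\mathbb E[C_\mu\mid s]$. The oracle of DPC (Prop. 2) is
$$\tau_\rho(s)=\frac{\sqrt n}{2L}\,C(s)^{\dagger/2}\big(C(s)^{1/2}W(s)C(s)^{1/2}\big)^{1/2}C(s)^{\dagger/2}.\tag{3}$$
It satisfies
$$\Delta_\rho(\tau_\rho)\le\frac{2L\kappa_\rho}{\sqrt n},\qquad \kappa_\rho:=\kappa(\tau_\rho)=\mathbb E\,\|W(s)^{1/2}C(s)^{1/2}\|_* .$$

**Positive Maps and Sums of Squares.** A *quadratic map* is a function $\Lambda(v)=(I_d\otimes v^\top)H(I_d\otimes v)$ from $\mathbb R^k$ to $\mathbb S^d$, with $H\in\mathbb S^{dk}$. It is *positive* if $\Lambda(v)\succeq0$ for every $v\in\mathbb R^k$. It is a *sum of squares* (SOS) if $H$ can be chosen PSD. Equivalently, $\Lambda(v)=\sum_bN_bvv^\top N_b^\top$ for some $N_b\in\mathbb R^{d\times k}$. Define
$$\mathcal T_\Phi=\{\Lambda(\Phi(\cdot))+B:\ \Lambda\text{ SOS},\ B\succeq0\},\qquad \mathcal P_\Phi=\{\Lambda(\Phi(\cdot))+B:\ \Lambda\text{ positive},\ B\succeq0\}.$$
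The class $\mathcal T_\Phi$ is the model of DPC, and their Asm. 2 is that $\tau_\rho\in\mathcal T_\Phi$. We keep the same functional form and the same features, and ask only for positivity.

**Assumption 2.** $\tau_\rho\in\mathcal P_\Phi$ and $\kappa_\rho>0$.

The next assumption holds, for instance, in the synthetic cluster experiments of DPC.

**Assumption 3.** All tasks have the same input covariance.

**The Price of Sums of Squares.** Consider the ratio
$$\frac{\inf_{\tau\in\mathcal T_\Phi}\Delta_\rho(\tau)}{L\kappa_\rho/\sqrt n},\tag{4}$$
which is at most $2$ when $\tau_\rho\in\mathcal T_\Phi$. Let $\operatorname{Price}(n,d,k)$ be its supremum over all losses, environments and feature maps satisfying Asm. 1 and 2. Let $\operatorname{Price}_{\rm com}(n,d,k)$ be the supremum when Asm. 3 also holds.

**Theorem 1 (The Price of Sums of Squares).** *There is an absolute constant $c>0$ such that, for all $n,d,k\ge1$:*

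*(i)* $\ c\min\{n,d,k\}^{1/4}\le\operatorname{Price}_{\rm com}(n,d,k)\le3\min\{n,d,k\}^{1/4}$;

*(ii)* $\ c\sqrt n\le\operatorname{Price}(n,d,k)\le\sqrt n$ *if* $\min\{d,k\}\ge3$;

*(iii)* $\ c\le\operatorname{Price}(n,d,k)\le2$ *if* $\min\{d,k\}\le2$.

*All the lower bounds hold for the absolute loss.*

These are worst-case statements, so the extremal environment may depend on $n$. They do not contradict the theorems of DPC. They measure how much those theorems rely on the assumption $\tau_\rho\in\mathcal T_\Phi$.

## 3 The Price under a Common Input Covariance

We start by showing that a positive map is dominated by a sum of squares of the same size plus a simple correction. Given positive definite $\Sigma\in\mathbb S^d_+$ and $\Gamma\in\mathbb S^k_+$, write
$$\bar\Lambda=\mathbb E_{v\sim\mathcal N(0,\Gamma)}\Lambda(v),\qquad \nu(\Lambda)=\operatorname{Tr}(\bar\Lambda\Sigma).$$

**Lemma 2 (Domination by Sums of Squares).** *For every positive quadratic map $\Lambda$ there are SOS maps $G,G'$ with $\nu(G),\nu(G')\le\nu(\Lambda)$ such that, for all $v\in\mathbb R^k$ and $t>0$,*
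$$\Lambda(v)\preceq t\operatorname{Tr}(\Lambda(v)\Sigma)\,\Sigma^{-1}+t^{-1}G(v),\tag{5}$$
$$\Lambda(v)\preceq t\,\langle v,\Gamma^{-1}v\rangle\,\bar\Lambda+t^{-1}G'(v).\tag{6}$$

The proof uses the symmetric logarithmic derivative of quantum estimation theory. Bounding it in its own eigenbasis is an idea of Braunstein and Caves (1994).

*Proof.* Replacing $\Lambda(v)$ by $\Sigma^{1/2}\Lambda(\Gamma^{1/2}v)\Sigma^{1/2}$, we may assume $\Sigma=I$ and $\Gamma=I$. Let $f(x,v)=\langle x,\Lambda(v)x\rangle$, so that $\nu(\Lambda)=\sum_{i,a}f(e_i,e_a)$. Then Eq. (6) reads
$$f(x,v)\le t\|v\|^2\sum_af(x,e_a)+t^{-1}g(x,v),$$
where $g$ is a sum of squares of bilinear forms. Eq. (5) is the same statement with $x$ and $v$ exchanged, so it suffices to prove Eq. (6).

Suppose first that $\Lambda(v)\succ0$ for $v\ne0$. Let $\Lambda(u,v)\in\mathbb S^d$ be the symmetric bilinear map with $\Lambda(v,v)=\Lambda(v)$, and let $\xi$ be uniform on $\{\pm1\}^k$. Let $J=J_\xi(v)$ be the unique symmetric solution of
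$$\tfrac12\big(J\Lambda(\xi)+\Lambda(\xi)J\big)=\Lambda(\xi,v),$$
and set $G'(v)=\mathbb E_\xi[J\Lambda(\xi)J]$. The columns of $J\Lambda(\xi)^{1/2}$ are linear in $v$, so $G'$ is SOS.

If $z$ is a unit eigenvector of $J$ with eigenvalue $\lambda$, then $\lambda f(z,\xi)=\langle z,\Lambda(\xi,v)z\rangle$. The Cauchy–Schwarz inequality for the quadratic form $f(z,\cdot)$ gives $\lambda^2f(z,\xi)\le f(z,v)$. Summing over an eigenbasis yields $\operatorname{Tr}(J\Lambda(\xi)J)\le\operatorname{Tr}\Lambda(v)$. Hence $\nu(G')\le\nu(\Lambda)$.

Since $v=\mathbb E\,\langle\xi,v\rangle\xi$, we have
$$f(x,v)=\mathbb E\,\big\langle\langle\xi,v\rangle\Lambda(\xi)^{1/2}x,\ \Lambda(\xi)^{1/2}Jx\big\rangle\le\frac t3\,\mathbb E\big[\langle\xi,v\rangle^2f(x,\xi)\big]+\frac3{4t}\langle x,G'(v)x\rangle .$$
Write $f(x,\xi)=\langle\xi,M\xi\rangle$ with $M\succeq0$. Then
$$\mathbb E\big[\langle\xi,v\rangle^2f(x,\xi)\big]=\|v\|^2\operatorname{Tr}M+2\sum_{a\ne b}M_{ab}v_av_b\le3\|v\|^2\operatorname{Tr}M .$$
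As $\operatorname{Tr}M=\sum_af(x,e_a)$, this proves Eq. (6).

For a general $\Lambda$, apply the argument to $\Lambda(v)+\epsilon\|v\|^2I$. The resulting maps $G'$ have PSD coefficient matrices of bounded trace, so a subsequence converges as $\epsilon\to0$. ∎

**Theorem 3 (Excess Risk of the Best Sum of Squares).** *Let Asm. 1 and 3 hold. For every $\tau\in\mathcal P_\Phi$,*
$$\inf_{\tau'\in\mathcal T_\Phi}\Delta_\rho(\tau')\le\frac{3L\,\kappa(\tau)\min\{n,d,k\}^{1/4}}{\sqrt n}.$$

*Proof.* Write $\tau=\Lambda(\Phi(\cdot))+B$. We may assume that $a=\mathbb E\|w_\mu\|^2_{\tau(s)}$ is finite. Take $\Sigma=C_\mu+\epsilon I$ and $\Gamma=\mathbb E\,\Phi(s)\Phi(s)^\top+\epsilon I$, and let $b=\nu(\Lambda)+\operatorname{Tr}(B\Sigma)$. Since $ab\to\kappa(\tau)^2$ as $\epsilon\to0$, it is enough to prove the bound with $\sqrt{ab}$ in place of $\kappa(\tau)$. Note that every positive quadratic map $G$ satisfies
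$$\mathbb E\operatorname{Tr}(G(\Phi(s))C_\mu)\le\mathbb E\operatorname{Tr}(G(\Phi(s))\Sigma)\le\nu(G).$$

The right side of Eq. (5) is SOS. Substituting it for $\Lambda$, with $t=d^{-1/2}$, gives $\tau'\in\mathcal T_\Phi$ with $\tau'\succeq\tau$ and $\mathbb E\operatorname{Tr}(\tau'(s)C_\mu)\le2\sqrt d\,b$. Thus $\kappa(\tau')^2\le2\sqrt d\,ab$, and Eq. (2) gives the bound with $d^{1/4}$. In the same way, Eq. (6) with $t=k^{-1/2}$ gives the bound with $k^{1/4}$.

For the bound with $n^{1/4}$, take $t=n^{-1/2}$ and define
$$\alpha(s)=t\operatorname{Tr}(\Lambda(\Phi(s))\Sigma),\qquad\theta_1(s)=\alpha(s)\Sigma^{-1},\qquad\theta_2(s)=t^{-1}G(\Phi(s))+B .$$
Then $\theta_2\in\mathcal T_\Phi$ and $\tau\preceq\theta_1+\theta_2$. The vectors $w_i=\theta_i(\theta_1+\theta_2)^\dagger w_\mu$ satisfy $w_1+w_2=w_\mu$ and
$$\|w_1\|_{\theta_1}^2+\|w_2\|_{\theta_2}^2=\|w_\mu\|^2_{\theta_1+\theta_2}\le\|w_\mu\|^2_{\tau(s)} .$$
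Dropping $w_1$ increases the risk by
$$\mathcal R_\mu(w_2)-\mathcal R_\mu(w_\mu)\le L\langle w_1,\Sigma w_1\rangle^{1/2}\le L\sqrt{\alpha(s)}\,\|w_\mu\|_{\tau(s)},$$
which has expectation at most $L\sqrt{tab}$. Eq. (1) with $\theta=\gamma\theta_2(s)$ and $u=w_2$ now gives
$$\Delta_\rho(\gamma\theta_2)\le L\sqrt{tab}+\frac a{2\gamma}+\frac{2L^2\gamma b}{tn}.$$
The infimum over $\gamma$ is $L\sqrt{ab}\,\big(\sqrt t+2/\sqrt{tn}\big)=3L\sqrt{ab}\,n^{-1/4}$. ∎

Taking $\tau=\tau_\rho$ proves the upper bound in Thm. 1(i). The following environment shows that it cannot be improved.

**Theorem 4 (Many Clusters).** *There are absolute constants $c_0\in(0,1)$, $K$ and $d_0$ with the following property. For every $d\ge d_0$ there is an environment of noiseless linear regression tasks, with the absolute loss, inputs uniform on the unit sphere of $\mathbb R^d$, and side information uniform on $m=d\lceil\sqrt d\,\rceil$ clusters, such that:*

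*(a) There is a feature map $\Phi:\mathcal S\to\mathbb R^d$ with $\|\Phi(s)\|=1$ and $\tau_\rho\in\mathcal P_\Phi$ for every $n$. Moreover, $0<\kappa_\rho\le Kd^{1/4}$.*

*(b) If $n\le c_0d$, $k\le c_0d^{3/2}$ and $nk\le c_0d^2$, then $\Delta_\rho(\tau)\ge1/28$ for every feature map $\Psi:\mathcal S\to\mathbb R^k$ and every $\tau\in\mathcal T_\Psi$.*

*Proof (Sketch).* The full proof is in App. A. Each cluster receives a random feature vector and about $\sqrt d$ random sign vectors. We store these associations in a centered quadratic map. Its lower tail is light, so a small multiple of the identity makes it positive. We then choose $W(s)$ so that this map is exactly the oracle, up to scale.

If $\tau$ is SOS, Gaussian vectors with covariance $\tau(s)$ can be generated as linear functions of the features, simultaneously for all $s$. The output of the within-task algorithm is close to the span of $O(n)$ such vectors. A small excess risk would therefore describe all the random signs with few real parameters, which a count of sign patterns excludes. ∎

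In App. B we derive from this theorem the lower bound of Thm. 1(i) for all $n,d,k$. It has two further consequences.

**Positive Maps Vs. Sums of Squares.** Take $k=d$ large. The quadratic oracle reaches excess risk $\varepsilon$ with $O(\sqrt d/\varepsilon^2)$ points per task. Every sum of squares needs $\Omega(d)$ points to get below $1/28$. Since $d$ points determine a task exactly, the SOS model saves at most a constant factor over learning the tasks independently.

**The Role of the Feature Map.** In part (b), $\Psi$ may be designed with full knowledge of the environment. To succeed with $O(\sqrt d)$ points per task, the SOS model needs $k=\Omega(d^{3/2})=\Omega(m)$ features. This order is sharp, because with a one-hot encoding of the clusters $\mathcal T_\Psi$ contains every conditioning function.

**Remark 1 (Other Within-Task Algorithms).** For $k\le d$, the separation holds for every rule whose output lies in $\operatorname{span}\{\theta x_1,\dots,\theta x_n\}$, where $\theta=\tau(s)$. This includes the online algorithm of DPC (Rem. 2). Precisely, there is an absolute $c_1>0$ such that, for large $d$ and $n\le c_1d$, any such rule has excess risk at least $c_1$ for every $\tau\in\mathcal T_\Psi$. The proof is in App. A.5.

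## 4 The Price under Task-Dependent Inputs

Without Asm. 3, the inputs can concentrate on directions where a positive map vanishes. A sum of squares that vanishes there may be forced to vanish on useful directions too. We use the map associated with the biquadratic form of Choi and Lam (1977),
$$\Lambda(v)=\operatorname{diag}\big(2v_1^2+v_2^2,\ 2v_2^2+v_3^2,\ 2v_3^2+v_1^2\big)-vv^\top .\tag{7}$$

**Example 1 (Noise on the Zeros).** Let $d=k=3$, let $\ell$ be the absolute loss, and let $s$ be uniform on $\{0,\dots,5\}$. We assign to each $s$ unit vectors $\Phi(s)$ and $z_s$. For $s=1,\dots,4$, let $\Phi(s)=z_s$ run over $(\pm1,\pm1,1)/\sqrt3$. Set $(\Phi(0),z_0)=(e_2,e_3)$ and $(\Phi(5),z_5)=(e_1,e_2)$. Given $s$, the task is drawn as follows, with $\eta=1/(2n)$ and $\delta=1/(8\sqrt n)$.

- With probability $\eta$ it is a *signal task*. Its target is $w_\mu=\Lambda(\Phi(s))e_j$ for a uniform $j\in\{1,2,3\}$. The input is uniform on $\{e_1,e_2,e_3\}$ and $y=\langle w_\mu,x\rangle$.
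- Otherwise it is a *noise task*. Here $x=z_s$, and $y$ takes the values $0,1,-1$ with probabilities $\delta,\frac{1-\delta}2,\frac{1-\delta}2$. Thus $w_\mu=0$.

**Theorem 5 (No Gain from the Sample Size).** *In Ex. 1, Asm. 1 and 2 hold, and every $\tau\in\mathcal T_\Phi$ has $\Delta_\rho(\tau)\ge\kappa_\rho/10240$.*

The proof is in App. C. It also applies after padding inputs and features with zeros, which gives the lower bound in Thm. 1(ii). The upper bound is attained by $\tau\equiv0$, since in any environment
$$\Delta_\rho(0)\le L\,\mathbb E|\langle w_\mu,x\rangle|\le L\,\mathbb E\big[\|w_\mu\|_{\tau_\rho(s)}\langle x,\tau_\rho(s)x\rangle^{1/2}\big]\le L\kappa_\rho .$$
If $\min\{d,k\}\le2$, every nonnegative biquadratic form on $\mathbb R^d\times\mathbb R^k$ is a sum of squares of bilinear forms (Calderón, 1973). Then $\mathcal P_\Phi=\mathcal T_\Phi$, which together with Thm. 1(i) gives Thm. 1(iii).

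## 5 Clipped Conditional Meta-Learning Algorithm

We now show that an efficient method with the same features and the same within-task algorithm avoids these losses. It enforces positivity only at the side information of the current task. Projecting onto a constraint set revealed at each round is a known device in online learning (see e.g. Luo et al., 2016), and the analysis is standard.

For $\Xi=(H,B)\in\mathbb S^{dk}\times\mathbb S^d$, let
$$\mathcal A_s\Xi=(I_d\otimes\Phi(s)^\top)H(I_d\otimes\Phi(s))+B .$$
Its adjoint is $\mathcal A_s^*M=(M\otimes\Phi(s)\Phi(s)^\top,M)$. We use the surrogate loss of DPC,
$$\mathcal L(\theta,Z)=\min_w\Big\{\mathcal R_Z(w)+\tfrac12\|w\|_\theta^2\Big\}+\frac{2L^2}{n^2}\sum_{i=1}^n\langle x_i,\theta x_i\rangle .$$
By their Prop. 4 and its proof, $\mathcal L(\cdot,Z)$ is convex on $\mathbb S^d_+$. A dual solution of the within-task problem gives a subgradient of Frobenius norm at most $G_0=(LR)^2(\frac12+\frac2n)$.

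> **Algorithm 1** (Clipped Meta-Algorithm)
>
> **Input** step size $\gamma>0$. **Initialization** $\Xi_1=0$.
>
> **For** $t=1$ to $T$:
> 1. Receive $s_t$ and $Z_t\sim\mu_t^n$, where $(\mu_t,s_t)\sim\rho$.
> 2. Split $\mathcal A_{s_t}\Xi_t=\theta_t-\theta_t^-$ into its positive and negative parts.
> 3. Compute the subgradient $\nabla_t$ of $\mathcal L(\cdot,Z_t)$ at $\theta_t$.
> 4. Update $\Xi_{t+1}=\Xi_t+\mathcal A_{s_t}^*\big(\theta_t^-/(1+\|\Phi(s_t)\|^4)-\gamma\nabla_t\big)$.
>
> **Return** $\hat\tau(s)=[\mathcal A_s\Xi_t]_+$, the positive part, for $t$ uniform in $\{1,\dots,T\}$.

**Proposition 6 (Excess Risk Bound for Alg. 1).** *Let Asm. 1 hold and let $\tau(s)=\mathcal A_s\Xi$ belong to $\mathcal P_\Phi$, with $\Xi\neq0$. With $\gamma=\|\Xi\|_F/((1+K_\Phi^2)G_0\sqrt T)$,*
$$\mathbb E\,\Delta_\rho(\hat\tau)\le\frac{\mathbb E\|w_\mu\|^2_{\tau(s)}}2+\frac{2L^2\,\mathbb E\operatorname{Tr}(\tau(s)C_\mu)}n+\frac{(1+K_\Phi^2)G_0\|\Xi\|_F}{\sqrt T}.$$

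The proof is in App. D. This is the bound of DPC (Thm. 5) with zero initialization, extended from $\mathcal T_\Phi$ to $\mathcal P_\Phi$. For $\tau=\tau_\rho$, the first two terms add up to $2L\kappa_\rho/\sqrt n$.

In Thm. 4 the oracle has coefficients of size polynomial in $n$ and $d$, so polynomially many tasks suffice to realize the separation. Each step of Alg. 1 diagonalizes a $d\times d$ matrix, whereas the projection used by DPC acts on a $dk\times dk$ matrix.

## 6 Conclusion

We determined the worst-case cost of modeling a PSD-valued quadratic conditioning function as a sum of squares. It is of order $\min\{n,d,k\}^{1/4}$ under a common input covariance. Without that assumption it is of order $\sqrt n$ once $d,k\ge3$. Clipping removes the cost in both cases.

Two questions remain open. The first is to find an explicit version of the random environment in Thm. 4. The second is to determine the price between the two regimes of Thm. 1, when the input covariances agree only up to a given multiplicative factor.

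# Appendix

App. A proves Thm. 4 and Rem. 1. App. B completes the proof of Thm. 1(i). App. C analyzes Ex. 1, and App. D analyzes Alg. 1.

## A Proof of Thm. 4

Let $r=\lceil\sqrt d\,\rceil$ and $m=dr$. Draw independent uniform vectors $v_i,u_{ij}\in\{\pm1\}^d$ for $i\le m$ and $j\le r$, and set
$$\phi_i=\frac{v_i}{\sqrt d},\qquad Q_i=\frac1r\sum_{j=1}^ru_{ij}u_{ij}^\top .$$
The letters $K_0,K_1,K_2$ denote absolute constants.

### A.1 A Positive Map for All the Clusters

The smoothing step in the next proof is in the spirit of the lower-tail argument of Oliveira (2016).

**Lemma 7.** *Let $d\ge2$. With probability at least $3/4$, there is a positive quadratic map $\Lambda:\mathbb R^d\to\mathbb S^d$ such that $\Lambda(\phi_i)\succeq Q_i$ and $\operatorname{Tr}\Lambda(\phi_i)\le K_2d$ for all $i\le m$.*

*Proof.* For $\mathcal I\subseteq[m]$, define
$$F_{\mathcal I}(x,v)=\sum_{l\in\mathcal I}\big(\langle x,Q_lx\rangle-\|x\|^2\big)\big(\langle v_l,v\rangle^2-\|v\|^2\big).$$
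Fix unit vectors $x,v$. Each summand has the form $Y=(\xi-1)(\zeta-1)$, where $\xi=\langle x,Q_lx\rangle$ and $\zeta=\langle v_l,v\rangle^2$ are independent, nonnegative and of mean one. Hence $\mathbb EY=0$ and $-Y\le\xi+\zeta$.

The sub-Gaussian bound for Rademacher sums and Jensen's inequality give $\mathbb Ee^{\xi/4},\mathbb Ee^{\zeta/4}\le\sqrt2$. Also $\mathbb E(\zeta-1)^4=O(1)$. Since $\xi-1$ is an average of $r$ independent centered variables with bounded fourth moments, $\mathbb E(\xi-1)^4=O(r^{-2})$. Using $e^z\le1+z+\frac12z^2e^{\max\{z,0\}}$ and Cauchy–Schwarz, we get for $0\le\beta\le1/8$
$$\mathbb Ee^{-\beta Y}\le1+\mathbb E\big[(\xi-1)^2e^{\xi/8}\big]\,\mathbb E\big[(\zeta-1)^2e^{\zeta/8}\big]\le e^{K_0/r}.$$
By independence and homogeneity,
$$\mathbb Ee^{-F_{\mathcal I}(x,v)/128}\le e^{K_0d}\qquad\text{whenever }\|x\|,\|v\|\le2 .$$

Each summand of $F_{\mathcal I}$ is a traceless quadratic form in $x$ times a traceless quadratic form in $v$. Therefore $F_{\mathcal I}(x,v)$ equals the average of $F_{\mathcal I}$ over the product of the unit balls centered at $x$ and $v$. For unit $x,v$, this set occupies a fraction $4^{-d}$ of the set $\{\|x'\|\le2,\ \|v'\|\le2\}$. By Jensen's inequality, $e^{-F_{\mathcal I}(x,v)/128}$ is at most $4^d$ times the average of $e^{-F_{\mathcal I}/128}$ over the latter set. Thus
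$$\mathbb E\sup_{\|x\|=\|v\|=1}e^{-F_{\mathcal I}(x,v)/128}\le(4e^{K_0})^d .$$
Apply Markov's inequality and a union bound over the $m+1\le e^d$ sets $[m]$ and $[m]\setminus\{i\}$. For $K_1$ large enough, with probability at least $3/4$, all of these sets satisfy
$$F_{\mathcal I}(x,v)\ge-K_1d\,\|x\|^2\|v\|^2\qquad\text{for all }x,v .$$

On this event, define
$$\Lambda(v)=\frac1{d-1}\Big[\sum_{l=1}^m\big(\langle v_l,v\rangle^2-\|v\|^2\big)(Q_l-I)+(K_1+1)d\,\|v\|^2I\Big].$$
The bound for $\mathcal I=[m]$ shows that $\Lambda$ is positive. At $v=\phi_i$, the term $l=i$ equals $(d-1)(Q_i-I)$, and the sum of the other terms is $\succeq-K_1dI$. Hence $\Lambda(\phi_i)\succeq Q_i$. Finally, $\operatorname{Tr}\Lambda(\phi_i)=(K_1+1)d^2/(d-1)\le2(K_1+1)d$. ∎

### A.2 Counting Sign Patterns

We use the following form of Warren's bound (Matoušek, 2002, Thm. 6.2.1). If $N\ge V\ge2$, then $N$ real polynomials of degree at most $3$ in $V$ variables have at most $(150N/V)^V$ sign patterns in $\{-1,0,1\}^N$. Its application to random signs follows Alon et al. (1985). Ben-David et al. (2002) combined such counting with random projections to limit kernel embeddings.

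**Lemma 8.** *There is an absolute $\delta_0\in(0,1)$ such that the following holds with probability tending to one as $d\to\infty$. For all positive integers $p,k'$ with*
$$\frac{pk'}{d^2}+\frac{k'}{d^{3/2}}+\frac pd\le\delta_0,\tag{8}$$
*all $M_1,\dots,M_p\in\mathbb R^{d\times k'}$ and all $\psi_1,\dots,\psi_m\in\mathbb R^{k'}$, the spaces $\mathcal V_i=\operatorname{span}\{M_1\psi_i,\dots,M_p\psi_i\}$ satisfy*
$$\frac1{mr}\sum_{i,j}\operatorname{dist}(u_{ij},\mathcal V_i)\ge\frac{\sqrt d}4 .$$

*Proof.* Let $N=mrd$, and choose $\delta_0$ with $\delta_0\log(150/\delta_0)\le1/16$. The $N$ coordinates of the vectors $z_{ij}=\sum_a\alpha_{ija}M_a\psi_i$ are cubic polynomials in the
$$V=pdk'+mk'+mrp$$
variables $(M,\psi,\alpha)$. By Eq. (8), $V\le\delta_0N$. Since $(150N/V)^V$ increases with $V\le N$, there are at most $e^{N/16}$ sign patterns.

By Hoeffding's inequality, a fixed pattern agrees with $(u_{ij})$ in more than $3N/4$ coordinates with probability at most $e^{-N/8}$. There are at most $N^2$ admissible pairs $(p,k')$. Hence, with probability at least $1-N^2e^{-N/16}$, every array $(z_{ij})$ has the wrong sign in at least $N/4$ coordinates.

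If $z_{ij}$ has $h_{ij}$ wrong signs, then $\|z_{ij}-u_{ij}\|\ge\sqrt{h_{ij}}\ge h_{ij}/\sqrt d$. Summing over $i,j$ proves the claim. ∎

### A.3 Sketching the Within-Task Algorithm

For noiseless data, call an estimator $\hat w\in\operatorname{Ran}\theta$ *$\theta$-controlled* if $\|\hat w\|_\theta\le\|u\|_\theta$ for every $u$ that fits the data exactly. With the absolute loss, $A(\theta,Z)$ is $\theta$-controlled, because $\mathcal R_Z(u)=0\le\mathcal R_Z(\hat w)$. The first step of the next proof is the randomized range-finder argument of Halko et al. (2011).

**Lemma 9.** *Let $\hat w$ be a $\theta$-controlled estimator computed from $n$ independent points $(x,\langle w,x\rangle)$, with $x$ uniform on the sphere. Let $q\ge n+2$, and let $\mathcal V$ be the span of $p=2q+1$ independent $\mathcal N(0,\theta)$ vectors, independent of the data. Then*
$$\mathbb E\operatorname{dist}(\hat w,\mathcal V)^2\le\frac n{q-n-1}\|w\|^2 .$$

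*Proof.* If $\operatorname{rank}\theta\le q$, then $\mathcal V=\operatorname{Ran}\theta$ almost surely and the distance is zero. Otherwise, work in an eigenbasis of $\theta$, with eigenvalues $\theta_1\ge\dots\ge\theta_d$, and set
$$\lambda=\sum_{l=1}^{\lfloor d/q\rfloor}\theta_{lq}>0 .$$
Then $\theta_j\le\lambda$ for $j>q$, and $\sum_{j>q}\theta_j\le q\lambda$. We will use twice that a standard Gaussian $a\times b$ matrix $\Omega$ with $b\ge a+2$ has $\mathbb E(\Omega\Omega^\top)^{-1}=I/(b-a-1)$.

*Step 1: vectors of small norm are close to $\mathcal V$.* Write $\mathcal V=\operatorname{Ran}(\theta^{1/2}\Omega)$, with $\Omega$ a standard Gaussian $d\times p$ matrix. Fix $u=\theta^{1/2}z$ with $\|z\|=\|u\|_\theta$. Let $\Omega',z'$ denote the first $q$ rows of $\Omega,z$, and put $\alpha=(\Omega')^\dagger z'$.

The first $q$ coordinates of $\theta^{1/2}\Omega\alpha-u$ vanish. The other rows of $\Omega$ are independent of $\alpha$, and $\mathbb E\|\alpha\|^2=\|z'\|^2/q$. Therefore
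$$\mathbb E\operatorname{dist}(u,\mathcal V)^2\le\sum_{j>q}\theta_j\Big(\frac{\|z'\|^2}q+z_j^2\Big)\le\lambda\|u\|_\theta^2 .\tag{9}$$

*Step 2: the estimator has small norm.* Multiply the inputs by independent $\chi_d$ radii to obtain the rows of a standard Gaussian $n\times d$ matrix $X$. This does not change the set of vectors that fit the data. Let $X_l$ consist of columns $(l-1)q+1,\dots,lq$ of $X$, and let $w^{(l)}$ be the matching block of $w$.

The vector $Xw$ is $X_lw^{(l)}$ plus an independent centered Gaussian vector with covariance $(\|w\|^2-\|w^{(l)}\|^2)I$. Hence
$$\mathbb E\,\langle Xw,(X_lX_l^\top)^{-1}Xw\rangle=\frac nq\|w^{(l)}\|^2+\frac{n\,(\|w\|^2-\|w^{(l)}\|^2)}{q-n-1}\le\frac{n\|w\|^2}{q-n-1}.\tag{10}$$
Since $X\theta X^\top\succeq\sum_l\theta_{lq}X_lX_l^\top$, monotonicity and convexity of the matrix inverse give
$$(X\theta X^\top)^{-1}\preceq\frac1\lambda\sum_l\frac{\theta_{lq}}\lambda(X_lX_l^\top)^{-1}.$$
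The vector $\theta X^\top(X\theta X^\top)^{-1}Xw$ fits the data, and its squared $\theta$-norm is $\langle Xw,(X\theta X^\top)^{-1}Xw\rangle$. It follows that
$$\mathbb E\|\hat w\|_\theta^2\le\frac{n\|w\|^2}{\lambda(q-n-1)} .$$
Applying Eq. (9) to $u=\hat w$, conditionally on the data, concludes the proof. ∎

### A.4 The Environment

For large $d$, fix a realization for which the conclusions of Lemmas 7 and 8 both hold. Let $\mathcal S=[m]$, $\Phi(i)=\phi_i$, $\Lambda_i=\Lambda(\phi_i)$ and $h=d/(256r)$. Let $\Pi_i$ project onto the eigenspaces of $\Lambda_i$ with eigenvalue larger than $h$, and put $w_{ij}=\Pi_iu_{ij}$.

Since $u_{ij}u_{ij}^\top\preceq r\Lambda_i$, the vector $e=u_{ij}-w_{ij}$ satisfies
$$\|e\|^4=\langle u_{ij},e\rangle^2\le r\langle e,\Lambda_ie\rangle\le rh\|e\|^2 .$$
Thus
$$\|u_{ij}-w_{ij}\|\le\sqrt d/16,\qquad\|w_{ij}\|\le\sqrt d .\tag{11}$$
Moreover, $\Pi_iQ_i\Pi_i\preceq\Pi_i\Lambda_i\Pi_i\preceq\Lambda_i^2/h$.

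Draw $s=i$ uniformly. With probability $1/2$, let $w_\mu=w_{ij}$ for a uniform $j\le r$. Otherwise, draw $w_\mu$ from $\mathcal N(0,\,2\Lambda_i^2/h-\Pi_iQ_i\Pi_i)$. The inputs are uniform on the sphere and $y=\langle w_\mu,x\rangle$.

*Proof of Thm. 4(a).* We have $W(i)=\Lambda_i^2/h$, $C(i)=I/d$ and $L=1$. By Eq. (3),
$$\tau_\rho(i)=8\sqrt{nr}\,\Lambda(\Phi(i)),\qquad 0<\kappa_\rho=\frac1m\sum_i\frac{\operatorname{Tr}\Lambda_i}{\sqrt{hd}}\le16K_2\sqrt r .\qquad∎$$

*Proof of Thm. 4(b).* We prove the bound for any rule that uses a $\tau(i)$-controlled estimator on cluster $i$. Let $\hat w_{ij}$ be its output on the task $w_{ij}$.

Set $\psi_i=(\Psi(i),1)\in\mathbb R^{k+1}$. The last coordinate absorbs the constant term of $\tau$, so $\tau(i)=\sum_bN_b\psi_i\psi_i^\top N_b^\top$ for some matrices $N_b$. Take $q=257n+1$ and $p=2q+1\le517n$. With $c_0=\delta_0/1600$, Eq. (8) holds for $k'=k+1$.

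For $a\le p$, let $M_a=\sum_bg_{ab}N_b$, where the $g_{ab}$ are independent standard Gaussians. For each $i$, the vectors $M_1\psi_i,\dots,M_p\psi_i$ are independent with law $\mathcal N(0,\tau(i))$. Let $\mathcal V_i$ be their span. Lemma 9 gives $\mathbb E\operatorname{dist}(\hat w_{ij},\mathcal V_i)\le\sqrt d/16$. Combining this with Lemma 8, Eq. (11) and the triangle inequality,
$$\frac1{mr}\sum_{i,j}\mathbb E\|\hat w_{ij}-w_{ij}\|\ge\frac{\sqrt d}4-\frac{\sqrt d}{16}-\frac{\sqrt d}{16}=\frac{\sqrt d}8 .$$
By Hölder's inequality, any nonzero real random variable $Y$ with finite fourth moment satisfies
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}.\tag{12}$$
A coordinate of $x$ has second moment $1/d$ and fourth moment at most $3/d^2$. Hence $\mathcal R_\mu(w)\ge\|w-w_\mu\|/\sqrt{3d}$, while $\mathcal R_\mu(w_\mu)=0$. The tasks $w_{ij}$ carry half of the probability, so the excess risk is at least $1/(16\sqrt3)\ge1/28$. ∎

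### A.5 Proof of Rem. 1

Take $q=\lfloor\delta_0d/20\rfloor$, $p=2q+1$ and $\beta=256d/q$. For large $d$, Eq. (8) holds with $k'\le d+1$, and $\beta$ is bounded by an absolute constant. For $c_1$ small enough, $n\le c_1d$ implies $q\ge n+2$ and $\beta^2n/(q-n-1)\le1/2$.

Fix $\theta$ and a target $w$ with $\|w\|\le\sqrt d$. We use the notation of Lemma 9 and let $P$ project onto $\operatorname{Ran}(\theta X^\top)$. We claim that there is a vector $w'$, depending only on $\theta$ and $w$, with
$$\mathbb E\operatorname{dist}(w,\mathcal V)\le\|w'\|+\frac{\sqrt d}{16},\qquad\mathbb E\|w-Pw\|^2\ge\frac{\|w'\|^2}2 .\tag{13}$$
If $\operatorname{rank}\theta\le q$, take the component of $w$ in $\ker\theta$. Otherwise, take the component on the eigenvalues that are at most $\beta\theta_q$. The first inequality then follows from Eq. (9) with $u=w-w'$, because $\lambda\le d\theta_q/q$.

For the second, note that $P=\theta X^\top(X\theta^2X^\top)^{-1}X\theta$. Its expectation is diagonal, by sign symmetry of the columns of $X$. Since $X\theta^2X^\top\succeq\theta_q^2X_1X_1^\top$, Eq. (10) applied to $e_j$ gives $\mathbb EP_{jj}\le1/2$ whenever $\theta_j\le\beta\theta_q$. This proves Eq. (13).

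Now build $\mathcal V_i$ as in App. A.4, with the present $p$. By Lemma 8 and Eqs. (11) and (13), the average of $\|w'_{ij}\|$ is at least $\sqrt d/8$. Since $\|w-Pw\|\le\sqrt d$, every output $\hat w\in\operatorname{Ran}P$ satisfies
$$\mathbb E\|w-\hat w\|\ge\mathbb E\|w-Pw\|\ge\frac{\|w'\|^2}{2\sqrt d}.$$
By Jensen's inequality, the average error over the tasks $w_{ij}$ is at least $\sqrt d/128$. The excess risk is thus at least $1/(256\sqrt3)$. ∎

## B Proof of the Lower Bound in Thm. 1(i)

Let $D=\min\{n,d,k\}$ and $D_0=\max\{d_0,c_0^{-2}\}$.

*The case $D\ge D_0$.* Take the environment of Thm. 4 in dimension $D$, and pad its inputs and features with zeros. Keep each data point independently with probability $\pi=c_0D/(2n)$, and replace it by $(0,0)$ otherwise. This multiplies risks and input covariances by $\pi$, and the oracle by $\pi^{-1/2}$. Hence Asm. 1–3 hold and $\kappa_\rho\le\sqrt\pi\,KD^{1/4}$.

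Let $\tau\in\mathcal T_\Phi$, and let $U$ be the restriction to the first $D$ coordinates. The function $U\tau(\cdot)U^\top$ is an SOS conditioning function in dimension $D$ with $D$ features. Write $\theta=\tau(s)$ and $\theta'=U\theta U^\top$. Then
$$\|u'\|_{\theta'}=\min\{\|u\|_\theta:Uu=u'\},$$
so $UA(\theta,Z)$ is a $\theta'$-controlled estimator based on the points that were kept.

The set of kept indices is independent of $(\mu,s)$. By Markov's inequality, it has at most $c_0D$ elements with probability at least $1/2$. Conditionally on any such set, the proof of Thm. 4(b) applies. This includes the empty set, because the output is then $0$, which is controlled for any sample size. We conclude that $\Delta_\rho(\tau)\ge\pi/56$. The ratio in Eq. (4) is therefore at least
$$\frac{\sqrt{n\pi}}{56KD^{1/4}}=\frac{\sqrt{c_0/2}}{56K}\,D^{1/4}.$$

*The case $D<D_0$.* A constant lower bound suffices. Take a single task with $(x,y)=(e_1,1)$ with probability $1/(2n)$ and $(x,y)=(0,0)$ otherwise. The oracle is constant and $\kappa_\rho=(2n)^{-1/2}$. With probability at least $1/2$, all the data points are zero and $A(\theta,Z)=0$. Thus $\Delta_\rho(\tau)\ge1/(4n)$ for every $\tau$, and the ratio is at least $\sqrt2/4$. ∎

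## C Proof of Thm. 5

**The Oracle.** We first recall why the map in Eq. (7) is positive. By continuity, we may assume that $v$ has no zero coordinate. Let $t_i=v_{i+1}^2/v_i^2$, with indices modulo $3$. Then $\Lambda(v)\succeq0$ is equivalent to $\sum_i(2+t_i)^{-1}\le1$. Since $t_1t_2t_3=1$, this reduces to $t_1t_2+t_2t_3+t_3t_1\ge3$, which holds by the AM–GM inequality.

Write $\Lambda_s=\Lambda(\Phi(s))$. Direct computation gives
$$\Lambda_0=\operatorname{diag}(1,1,0),\qquad\Lambda_5=\operatorname{diag}(1,0,1),\qquad\Lambda_s=I-z_sz_s^\top\quad(1\le s\le4).$$
In all cases $\Lambda_sz_s=0$ and $\operatorname{Tr}\Lambda_s=2$. Therefore
$$C(s)=(1-\eta)z_sz_s^\top+\frac\eta3I,\qquad W(s)=\frac\eta3\Lambda_s^2=\Lambda_sC(s)\Lambda_s .$$
By Eq. (3), $\tau_\rho(s)=\frac{\sqrt n}2\Lambda(\Phi(s))$, so $\tau_\rho\in\mathcal P_\Phi$. Also $\kappa_\rho=\mathbb E\operatorname{Tr}(\Lambda_sC(s))=1/(3n)$.

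**A Constraint on Sums of Squares.** Let $\tau\in\mathcal T_\Phi$ and $a_s=\langle z_s,\tau(s)z_s\rangle$. Since $\|\Phi(s)\|=1$, the constant term equals $\|\Phi(s)\|^2B$. We can thus write $\tau(s)=\sum_bN_b\Phi(s)\Phi(s)^\top N_b^\top$.

For $1\le s\le4$, let $\sigma_s$ be the sign of the product of the first two coordinates of $z_s$. Every matrix $N$ satisfies
$$N_{12}=\frac34\sum_{s=1}^4\sigma_s\langle z_s,N\Phi(s)\rangle-\langle z_5,N\Phi(5)\rangle ,$$
because the first term equals $N_{12}+N_{21}$ and $\langle z_5,N\Phi(5)\rangle=N_{21}$. Applying Cauchy–Schwarz and summing over $b$,
$$\tau(0)_{11}=\sum_b(N_b)_{12}^2\le4\sum_{s=1}^5a_s .\tag{14}$$

**The Case $\tau(0)_{11}\le1/8$.** Consider the signal task with $s=0$ and $w_\mu=e_1$, which has probability $\eta/18$. Since $\mathcal R_Z(0)\le1$, the output has $\|\hat w\|^2_{\tau(0)}\le2$. Hence $\hat w_1^2\le2\tau(0)_{11}\le1/4$, and the risk on this task is at least $1/6$. It follows that $\Delta_\rho(\tau)\ge\eta/108=\kappa_\rho/72$.

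**The Case $\tau(0)_{11}>1/8$.** Consider a noise task with $a_s>0$. A vector $w$ has excess risk at least $\delta|\langle w,z_s\rangle|$ on it. The prediction $\hat t=\langle\hat w,z_s\rangle$ minimizes the convex function
$$t\mapsto\frac1n\sum_i|t-y_i|+\frac{t^2}{2a_s}.$$
Let $Y=\sum_iy_i$, and let $n_0$ be the number of zero labels. On $(0,1)$ this function has derivative $t/a_s-(Y-n_0)/n$. Hence
$$|\hat t|\ge\min\{a_s,1\}\,\frac{(Y-n_0)_+}n .$$
The variable $Y$ is symmetric, with $\mathbb EY^2\ge7n/8$ and $\mathbb EY^4\le3n^2$. By Eq. (12),
$$\mathbb E(Y-n_0)_+\ge\tfrac12\mathbb E|Y|-\delta n\ge\sqrt n/10 .$$
The expected excess risk on this task is therefore at least $\min\{a_s,1\}/(80n)$. This bound is trivially true when $a_s=0$.

By Eq. (14), $\sum_{s=1}^5\min\{a_s,1\}\ge1/32$. Each noise task has probability at least $1/12$. Thus
$$\Delta_\rho(\tau)\ge\frac1{12\cdot32\cdot80\,n}=\frac{\kappa_\rho}{10240}.$$

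Both cases use only the upper-left $3\times3$ block of $\tau(s)$, so they remain valid after padding with zeros. ∎

## D Proof of Prop. 6

Write $\mathcal A_t=\mathcal A_{s_t}$ and $\omega_t=1+\|\Phi(s_t)\|^4$, so that $\mathcal A_t\mathcal A_t^*=\omega_t\,\mathrm{Id}$. Let $\Xi_t'=\Xi_t+\mathcal A_t^*\theta_t^-/\omega_t$, which satisfies $\mathcal A_t\Xi'_t=\theta_t$. Since $\langle\theta_t^-,\theta_t\rangle=0$ and $\langle\theta_t^-,\tau(s_t)\rangle\ge0$,
$$\|\Xi_t'-\Xi\|_F^2=\|\Xi_t-\Xi\|_F^2+\frac{2\langle\theta_t^-,\theta_t-\theta_t^--\tau(s_t)\rangle+\|\theta_t^-\|_F^2}{\omega_t}\le\|\Xi_t-\Xi\|_F^2 .$$
As $\Xi_{t+1}=\Xi_t'-\gamma\mathcal A_t^*\nabla_t$ and $\omega_t\le(1+K_\Phi^2)^2$, it follows that
$$\|\Xi_{t+1}-\Xi\|_F^2\le\|\Xi_t-\Xi\|_F^2-2\gamma\langle\nabla_t,\theta_t-\tau(s_t)\rangle+\gamma^2(1+K_\Phi^2)^2G_0^2 .$$
Summing over $t$ and using convexity and the choice of $\gamma$, we obtain
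$$\frac1T\sum_{t=1}^T\big[\mathcal L(\theta_t,Z_t)-\mathcal L(\tau(s_t),Z_t)\big]\le\frac{(1+K_\Phi^2)G_0\|\Xi\|_F}{\sqrt T}.$$
The iterate $\Xi_t$ is independent of $(\mu_t,s_t,Z_t)$. By the first inequality in Eq. (1), the expected average of $\mathcal L(\theta_t,Z_t)$ is at least $\mathbb E\,\Delta_\rho(\hat\tau)+\mathbb E\,\mathcal R_\mu(w_\mu)$. By the second inequality, with $u=w_\mu$,
$$\mathbb E\,\mathcal L(\tau(s_t),Z_t)\le\mathbb E\,\mathcal R_\mu(w_\mu)+\frac{\mathbb E\|w_\mu\|^2_{\tau(s)}}2+\frac{2L^2\,\mathbb E\operatorname{Tr}(\tau(s)C_\mu)}n .$$
Combining these three bounds proves the proposition. ∎
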